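\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\emph{#1.}}}{\hfill$\Box$\end{trivlist}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\KH{{\rm KH}}
\def\dist{\operatorname{dist}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}

\begin{document}
\title{The Kolmogorov Superposition Theorem Cannot Break the Curse of Dimensionality for Barron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Shen showed that a function on $[0,1]^d$ can be approximated at a dimension independent rate when its outer function in the Kolmogorov Superposition Theorem is Lipschitz or H\"older continuous, and they asked which functions have such moderate outer functions. We show that the standard class free of the curse of dimensionality fails this condition, even if the inner functions are arbitrary and are chosen for the given target. A generic function in the Barron space is not a superposition, with any finite number of terms, whose outer functions have H\"older exponent above $3/(2d)$. By comparison, every Lipschitz function attains every exponent below $1/d$. We also give an explicit example, and a shallow network with $O(d^3)$ neurons whose Kolmogorov-Lipschitz constant is exponential in $d$. Next we prove that the loss is caused by limiting the number of terms. A generic superposition of $C^1$ functions with $O(d^4/\kappa)$ terms cannot be rewritten with $2d+1$ terms and an outer exponent above $(1+\kappa)/d$, and the limit $1/d$ is sharp. Finally, for two-layer Kolmogorov networks with $m$ terms, free inner functions and $n\ge m^2$ spline pieces, we determine the approximation rate on the convex hull of the one-term Lipschitz superpositions. It is $m^{-1/2}(mn)^{-1/d}$ up to a logarithmic factor.
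\end{abstract}

\section{Introduction}
Approximating a general Lipschitz function of $d\ge2$ variables by polynomials or splines to accuracy $\epsilon$ takes about $\epsilon^{-d}$ coefficients. Two classical theorems suggest ways around this curse of dimensionality. The first is due to Barron \cite{B93}. For $s>0$, let ${\cal B}^s$ be the Banach space of the functions
$$
f(x)=\int\cos(\omega\cdot x+\theta)\,d\mu(\omega,\theta),\qquad x\in[0,1]^d,
$$
normed by the infimum of $\int(1+|\omega|)^s\,d\mu$ over all representing measures $\mu\ge0$. We write $\Gamma^s$ for its unit ball. The Barron space is ${\cal B}^1$.

\begin{theorem}[Barron]\label{barron}
For every $f\in\Gamma^1$, every sigmoidal activation and every $n\ge1$, some shallow network with $n$ neurons is within $2\sqrt{d/n}$ of $f$ in $L^2([0,1]^d)$.
\end{theorem}

The second is the Kolmogorov Superposition Theorem (KST) \cite{K57}, which we quote in the form given by Lorentz \cite{L66}.

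\begin{theorem}[Kolmogorov Superposition Theorem]\label{kst}
There are numbers $\lambda_i\in(0,1]$ and increasing continuous functions $\phi_q:[0,1]\to[0,1]$ such that each $f\in C([0,1]^d)$ equals $\sum_{q=0}^{2d}g\bigl(\sum_{i=1}^d\lambda_i\phi_q(x_i)\bigr)$ for some $g\in C[0,d]$.
\end{theorem}

Lai and Shen \cite{LS21} call $f$ Kolmogorov-Lipschitz (KL) if the outer function $g$ is Lipschitz, and Kolmogorov-H\"older if $g$ is H\"older continuous. For an exponent $\alpha\in(0,1]$ they obtain the rate $O(d^2n^{-\alpha})$ with $O(dn)$ parameters, and they propose these classes as an alternative to Barron's. See also \cite{LS24}. The rates of Montanelli and Yang \cite{MY20}, and those for Kolmogorov-Arnold networks (KANs) in \cite{KAN}, likewise rest on assumptions about a representation of $f$. It is left open in \cite{LS21} which functions have moderate outer functions. The first case to decide is Barron's, where we already know that the curse can be avoided. \emph{Do Barron functions have outer functions with a H\"older exponent independent of $d$?}

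A negative answer for one system of inner functions would say little, since another system might do better, and a KAN trains its inner functions on the target. We therefore use the most generous definition.

\begin{definition}\label{def}
A superposition with $m$ terms is a function
\begin{equation}\label{sup}
F(x)=\sum_{q=1}^m g_q(z_q(x)),\qquad z_q(x)=\sum_{i=1}^d\phi_{q,i}(x_i),\qquad x\in[0,1]^d.
\end{equation}
For $0<\alpha\le1$, the class $\KH_\alpha(m,L)$ consists of all such $F$ with arbitrary maps $\phi_{q,i}:[0,1]\to[0,1]$ and with $|g_q(t)-g_q(t')|\le L|t-t'|^\alpha$ on $[0,d]$. The union over all $m$ and $L$ is $\KH_\alpha$.
\end{definition}

Here the inner functions may depend on $F$, and they need not be monotone, continuous or measurable. Thus $\KH_1$ contains the KL class of \cite{LS21} for every choice of $\lambda_i$ and $\phi_q$.

Let us recall the known obstructions. Vitushkin's entropy argument (see \cite{VH67}) shows that superpositions must lose smoothness on $C^s([0,1]^d)$, and Girosi and Poggio \cite{GP89} used such results against the relevance of KST. Recently Ni, Guo, Luo, Wu and Huang \cite{N26} proved a curse of dimensionality for spline KANs on Sobolev balls by a VC-dimension bound. These results concern classes that are too large for any stable method. The entropy numbers of $\Gamma^1$ decay faster than $n^{-1/2}$ (see \cite{SX}), so a count of all parameters or bits cannot exclude $\alpha=1/2$ there. If the inner functions are fixed in advance, spline outer functions produce a linear space, and Barron's lower bound for linear approximation \cite{B93} applies. That bound says nothing once the inner functions depend on the target. In the positive direction, Schmidt-Hieber \cite{SH21} obtained the outer exponent $\log2/(d\log3)$ for all Lipschitz functions.

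This paper answers the question in the negative and measures the loss.
\begin{itemize}
\item A generic $f\in{\cal B}^1$ lies in no $\KH_\alpha$ with $\alpha>3/(2d)$ (Theorem~\ref{main}), whereas all Lipschitz functions lie in $\KH_\alpha$ for $\alpha<1/d$. Corollary~\ref{explicit} gives an explicit Barron function with exponent $O(1/d)$. Theorem~\ref{constant} gives a sum of $O(d^3)$ cosines that needs an exponentially large KL constant.
\item A generic superposition of $C^1$ functions with $N$ terms, $N$ even, cannot be rewritten with $m$ terms and an outer exponent above $(1+8md^3/N)/d$ (Theorem~\ref{terms}). So passing to Kolmogorov's $2d+1$ terms can cost the full curse, even for a function that is given as a Lipschitz superposition of polynomial size.
\item On the convex hull of the one-term Lipschitz superpositions, which contains $\Gamma^1$, the best rate with $m$ terms and $n\ge m^2$ spline pieces is $m^{-1/2}(mn)^{-1/d}$ up to a factor $\sqrt{\log n}$ (Theorem~\ref{rate}).
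\end{itemize}
Most of the proofs start from one observation. On a grid of $R^d$ points the inner functions amount to only $mdR$ numbers, and all other parameters enter linearly. Hence a random target with somewhat more than $mdR$ degrees of freedom defeats every choice of inner functions, and then the outer functions need on the order of $R^d$ coefficients.

Section~\ref{s2} introduces the networks and studies their restrictions to grids. Section~\ref{s3} treats Barron functions. Section~\ref{s4} concerns the number of terms, and Section~\ref{s5} gives the sharp rate and some remarks.

\section{Kolmogorov-H\"older Functions and K-networks}\label{s2}
\subsection{An Exponent that is Always Available}
The benchmark for our lower bounds is the following variant of \cite[Theorem 2]{SH21}. The only change is a larger base.

\begin{theorem}\label{bench}
If $f$ is Lipschitz on $[0,1]^d$ and $0<\alpha<1/d$, then $f\in\KH_\alpha(1,L)$ for some $L$.
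\end{theorem}
\begin{proof}
Fix an integer $Q\ge2$ and one expansion $t=\sum_{k\ge1}a_k(t)Q^{-k}$ in base $Q$ for each $t\in[0,1]$. Put $\phi_i(t)=\sum_{k\ge1}2a_k(t)(2Q)^{-(k-1)d-i}$ and $z(x)=\sum_i\phi_i(x_i)$. Let $k$ be the first level at which the digits of $x$ and $x'$ differ. Then $|x-x'|_\infty\le Q^{1-k}$. Also $|z(x)-z(x')|\ge(2Q)^{-kd}$, because all digits of $z$ in base $2Q$ are even. Hence $f=g\circ z$, where $g$ is H\"older on the range of $z$ with exponent $\log Q/(d\log 2Q)$. Extend $g$ to $[0,d]$ with the same constant, and take $Q$ large.
\end{proof}

\subsection{K-networks with Free Inner Functions}
Fix an integer $r\ge1$. For $n\ge2$, let ${\cal N}_{m,n}$ be the set of superpositions (\ref{sup}) in which the $\phi_{q,i}$ are arbitrary real functions and each $g_q$ is a polynomial of degree less than $r$ on each of the $n$ intervals $(-\infty,1),[1,2),\dots,[n-1,\infty)$. The coefficients are unrestricted. As the inner functions can be shifted and rescaled, this covers splines with $n$ equal pieces on any interval, and in particular the KB-splines of \cite{LS21}. For a class $K$ we set
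$$
E_{m,n}(K)=\sup_{f\in K}\ \inf_{F\in{\cal N}_{m,n}}\|f-F\|_2.
$$
Here $\|h\|_2$ is the infimum of the $L^2([0,1]^d)$ norms of the measurable majorants of $|h|$. The quantity $E_{m,n}$ is nonincreasing in $m$ and $n$. Replacing each $g_q$ by a step function gives
\begin{equation}\label{jackson}
\inf_{F\in{\cal N}_{m,n}}\|f-F\|_\infty\le mL(d/n)^\alpha,\qquad f\in\KH_\alpha(m,L).
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $r$ and $s$.

\subsection{Superpositions on a Grid}
Let $R\ge2$ and $M=R^d$. For a shift $a\in[0,1/R)^d$, let $P_a=a+\{0,1/R,\dots,(R-1)/R\}^d$. We identify the functions on $P_a$ with $\R^M$, and write $\|\cdot\|_P$ and $\dist_P$ for the root mean square norm and distance. For measurable $h$, the average of $\|h\|_P^2$ over all shifts is $\|h\|_2^2$.

The next lemma places the superpositions near a short list of linear spaces. Approximation from such lists was introduced by Temlyakov \cite{T98}; see also \cite{PW22}. As in Maiorov's work on ridge functions \cite{M99}, we use Warren's theorem \cite{W68,GJ95}: \emph{$\ell$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(8e\Delta\ell)^p$ sign vectors in $\{-,0,+\}^\ell$.}

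\begin{lemma}\label{lists}
In each case below there is a family ${\cal L}$ of subspaces of $\R^M$, independent of the shift, with the stated properties.
\begin{enumerate}
\item[(a)] Let $S\ge1$ be an integer. Then $|{\cal L}|\le S^{mdR}$, the dimensions are at most $mdS$, and each $F\in\KH_\alpha(m,L)$ has $\dist_P(F,V)\le mL(d/S)^\alpha$ for some $V\in{\cal L}$.
\item[(b)] Let $1\le S\le M$ be an integer. Then $|{\cal L}|\le(8eM^2)^{mdR}$, the dimensions are at most $mS$, and each superposition (\ref{sup}) has $\dist_P(F,V)\le\sqrt{2/S}\sum_q\Var(g_q)$ for some $V\in{\cal L}$. Here $\Var(g_q)$ is the total variation on an interval containing the range of $z_q$.
\item[(c)] Let $0<\eta<1$. Then $\log|{\cal L}|\le CmR\log(mnM/\eta)$, the dimensions are at most $mnr$, and for each $F\in{\cal N}_{m,n}$ there is $V\in{\cal L}$ with
$$
\dist_P(v,V)\le\|v-F\|_P+\eta\|v\|_P\quad\hbox{for all }v\in\R^M.
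$$
\end{enumerate}
\end{lemma}
\begin{proof}
On the grid, the inner functions are described by a vector $\phi\in\R^{mdR}$, and each $z_q(x)$ is a linear form in $\phi$.

(a) Round each entry of $\phi$ down to the set $\{0,1/S,\dots,(S-1)/S\}$. There are $S^{mdR}$ outcomes. The rounded sum $\tilde z_q$ takes at most $dS$ values and is within $d/S$ of $z_q$. Let $V$ be the span of all functions of a single $\tilde z_q$. It contains $\sum_qg_q(\tilde z_q)$.

(b) For each $q$, sort the grid points by the value of $z_q$, breaking ties by a fixed rule. The order is determined by the signs of at most $M^2$ linear forms in $dR$ variables, so Warren's theorem gives the count. Cut each sorted list into $S$ consecutive groups of at most $2M/S$ points, and let $V$ be spanned by the indicators of the groups. The oscillations $o_1,\dots,o_S$ of $g_q\circ z_q$ on its groups add up to at most $\Var(g_q)$. So $\dist_P(g_q\circ z_q,V)^2\le(2/S)\sum_ko_k^2\le(2/S)\Var(g_q)^2$.

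(c) First classify the vectors $\phi$ by the signs of the $mnM$ affine functions $z_q(x)-k$, $1\le k\le n$. This gives at most $(8emnM)^{mdR}$ classes. Within a class, each $z_q(x)$ stays in one of the $n$ intervals. Hence the networks with inner values $\phi$ form the column space $V_\phi$ of an $M\times mnr$ matrix $A(\phi)$ whose entries are fixed polynomials of degree less than $r$. For $\tau>0$ put
$$
Q(\phi,\tau)=I-\tau\bigl(A(\phi)A(\phi)^\top+\tau I\bigr)^{-1}.
$$
Then $0\le Q\le I$, and $Q$ tends to the orthogonal projection $\Pi_\phi$ onto $V_\phi$ as $\tau\to0$. Choose $\tau(\phi)$ so that the two differ by at most $\eta/3$ in operator norm.

Each entry of $Q$ is a quotient of polynomials in $(\phi,\tau)$ of degree at most $2rM$, with positive denominator. Subdivide the class by comparing every entry of $Q(\phi,\tau(\phi))$ with every multiple of $\eta/(3M)$ in $[-1,1]$. This involves at most $9M^3/\eta$ polynomials, so there are at most $(144erM^4/\eta)^{mdR+1}$ subclasses. Within a subclass, the matrices $Q$ differ by at most $\eta/(3M)$ in each entry, and therefore by at most $\eta/3$ in norm. Thus $\|\Pi_\phi-\Pi_{\phi'}\|\le\eta$ there. We take one space $V_\phi$ from each subclass.
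\end{proof}

\section{Barron Functions Beyond the Kolmogorov-H\"older Classes}\label{s3}
Our first main result is the following.

\begin{theorem}\label{main}
Let $s>0$. The functions in ${\cal B}^s$ that belong to $\KH_\alpha$ for some $\alpha>(2s+1)/(2d)$ form a meager subset of ${\cal B}^s$. Moreover, for $n\ge2$ and $m\le\sqrt n$,
\begin{equation}\label{lower}
E_{m,n}(\Gamma^s)\ge\frac{c}{\sqrt{m\log n}}\,(mn)^{-(2s+1)/(2d)}.
\end{equation}
\end{theorem}

The proof needs one lemma. Barron's lower bound in \cite{B93} uses the fact that most members of a large orthonormal system are far from a given subspace. We show that a short random sum is far from many subspaces at once. For odd $R\ge3$ let
$$
\Xi=\{\xi\in\mathbb{Z}^d:\ \xi_1\ge1,\ |\xi|_\infty\le(R-1)/2\}.
$$
Then $|\Xi|\ge M/3$. The functions $e_\xi(x)=\sqrt2\cos(2\pi\xi\cdot x)$, $\xi\in\Xi$, are orthonormal on every $P_a$, since $\xi+\xi'$ never vanishes modulo $R$ and $\xi-\xi'$ does so only if $\xi=\xi'$.

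\begin{lemma}\label{cosines}
Let ${\cal L}$ be a family of subspaces of $\R^M$ of dimension at most $M/96$, and let $N$ be an integer with $16\log(2|{\cal L}|)\le N\le M/3$. There are distinct $\xi_1,\dots,\xi_N\in\Xi$ and signs $\varepsilon_j$ such that, for at least half of the shifts $a$, the function $v=N^{-1/2}\sum_j\varepsilon_je_{\xi_j}$ satisfies $\dist_P(v,V)\ge1/\sqrt2$ on $P_a$ for all $V\in{\cal L}$.
\end{lemma}
\begin{proof}
Take $N$ disjoint subsets of $\Xi$, each with at least $M/(6N)$ elements. Choose $\xi_j$ uniformly from the $j$th subset and choose uniform signs, all independently. Fix a shift and $V\in{\cal L}$, and let $\Pi$ be the projection onto $V$. The matrix $B=(\langle\Pi e_{\xi_j},e_{\xi_k}\rangle)$ satisfies $0\le B\le I$ and $N\|\Pi v\|_P^2=\varepsilon^\top B\varepsilon$. With a standard Gaussian vector $\gamma$ and the inequality $\cosh t\le e^{t^2/2}$, we have
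$$
\E_\varepsilon e^{\varepsilon^\top B\varepsilon/4}
=\E_\gamma\E_\varepsilon e^{\gamma^\top B^{1/2}\varepsilon/\sqrt2}
\le\E_\gamma e^{\gamma^\top B\gamma/4}
=\det(I-B/2)^{-1/2}\le e^{\tr B/2}\le\prod_j(1+B_{jj}).
$$
The numbers $B_{jj}=\|\Pi e_{\xi_j}\|_P^2$ are independent, and $\sum_j\E B_{jj}\le(6N/M)\dim V\le N/16$. By Markov's inequality, $\|\Pi v\|_P^2\ge1/2$ has probability at most $e^{N/16-N/8}\le1/(2|{\cal L}|)$. Since $\|v\|_P=1$, the conclusion holds for each fixed shift with probability at least $1/2$. Fubini's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $R\ge3$ be the least odd integer with $R^d\ge96mnr$. Then $R\le C(mn)^{1/d}\le Cn^{3/4}$. Take ${\cal L}$ from Lemma~\ref{lists}(c) with $\eta=1/5$, and let $N=\lceil16\log(2|{\cal L}|)\rceil\le CmR\log n$. For $n\ge n_0(d,r)$ we have $N\le mn\le M/3$, so Lemma~\ref{cosines} provides a function $v$. For every $F\in{\cal N}_{m,n}$ and at least half of the shifts,
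$$
\|v-F\|_P\ge1/\sqrt2-1/5>1/2.
$$
Hence $\|v-F\|_2\ge1/\sqrt8$. As $\|v\|_{{\cal B}^s}\le C\sqrt N R^s$, we get $E_{m,n}(\Gamma^s)\ge c(m\log n)^{-1/2}R^{-s-1/2}$, which gives (\ref{lower}). The finitely many pairs with $n<n_0$ follow by monotonicity.

Now fix $m$, $L$ and $\alpha>(2s+1)/(2d)$. Suppose that the closure of $\KH_\alpha(m,L)\cap{\cal B}^s$ in ${\cal B}^s$ contains a ball $f_0+\rho\Gamma^s$. Writing $f=(f_0+f)-f_0$, we see that every $f\in\rho\Gamma^s$ is a uniform limit of functions in $\KH_\alpha(2m,L)$. By (\ref{jackson}), $\rho E_{2m,n}(\Gamma^s)\le2mL(d/n)^\alpha$ for all $n$, which contradicts (\ref{lower}). So the set is nowhere dense. It remains to take the union over integers $m,L$ and rational $\alpha$.
\end{proof}

\subsection{The KL Constant in High Dimension}
A fixed sum of cosines belongs to $\KH_1$, so for such a target the question is the size of the constant. The rate in \cite{LS21} is useful only if this constant grows moderately with $d$. With $m=2d+1$, the next theorem shows that it grows exponentially for a network of $O(d^3)$ neurons, even if we ask only for accuracy of order $d^{-3/2}$.

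\begin{theorem}\label{constant}
Let $N=128md^2\le3^{d-1}$. There are $\xi_j\in\{-1,0,1\}^d$ and signs $\varepsilon_j$ such that
$$
f(x)=\frac1N\sum_{j=1}^N\varepsilon_j\cos(2\pi\xi_j\cdot x)
$$
has the following property. If $F$ is any superposition with $m$ terms and $\|f-F\|_\infty\le1/(4\sqrt N)$, then
$$
\sum_{q=1}^m\Var(g_q)\ge\frac{3^{d/2}}{10^3\,md}.
$$
If in addition $F\in\KH_1(m,L)$, then $L\ge3^d/(10^4m^{5/2}d^3)$.
\end{theorem}
\begin{proof}
Take $R=3$. Let ${\cal L}$ be the union of the families in Lemma~\ref{lists}(a) and (b), with
$$
S_1=\lfloor M/(96md)\rfloor\ge M/(192md),\qquad S_2=\lfloor M/(96m)\rfloor\ge M/(192m)
$$
respectively. The hypothesis forces $d\ge10$, so $\log(2|{\cal L}|)\le\log4+3md\log(8e\,9^d)\le8md^2$. Lemma~\ref{cosines} applies, and we put $f=v/\sqrt{2N}$. On some grid, $\dist_P(f,V)\ge1/(2\sqrt N)$ for all $V\in{\cal L}$. Therefore $\dist_P(F,V)\ge1/(4\sqrt N)\ge1/(46d\sqrt m)$. By Lemma~\ref{lists}, this number is at most $\sqrt{2/S_2}\sum_q\Var(g_q)$, and it is at most $mLd/S_1$ if $F\in\KH_1(m,L)$. Both bounds follow.
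\end{proof}

The bound on the variation needs no normalization of the inner functions. It applies in particular to ReLU outer functions with free knots.

\subsection{A Fourier Test and an Explicit Example}
Theorem~\ref{main} does not exhibit a function. We now prove a necessary condition for $f\in\KH_\alpha$ that can be checked from the Fourier coefficients $\hat f(\xi)=\int_{[0,1]^d}f(x)e^{-2\pi i\xi\cdot x}dx$. The proof views each term of (\ref{sup}) as a simultaneous message protocol without shared randomness (cf.\ \cite{BK97}). It combines Rudin's moment bound \cite{R60} with a duality step familiar from \cite{KKL}.

Partition the coordinates into $b\ge2$ blocks. Call a finite set $\Lambda\subset\mathbb{Z}^d\setminus\{0\}$ \emph{$t$-independent} if, whenever two sums of $t$ elements of $\Lambda$ agree on one block, they have the same summands up to order.

\begin{theorem}\label{fourier}
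If $f\in\KH_\alpha(m,L)$ is continuous and $\Lambda$ is $t$-independent, then
$$
\sum_{\xi\in\Lambda}|\hat f(\xi)|^{2/b}\le(2t+1)\,m\,(Ld^\alpha)^{2/b}\,|\Lambda|^{\nu},\qquad\nu=\frac{b}{b+2\alpha t}.
$$
\end{theorem}
\begin{proof}
We work with the discrete Fourier coefficients on $P_0$ and let $R\to\infty$ at the end. For large $R$, the set $\Lambda$ is $t$-independent and avoids $0$ modulo $R$. Write $e^{2\pi i\xi\cdot x}=\prod_{l=1}^b\chi_{\xi,l}$, where $\chi_{\xi,l}$ involves only block $l$. Expanding the $2t$th power gives
$$
\Bigl\|\sum_{\xi\in\Lambda}c_\xi\chi_{\xi,l}\Bigr\|_{2t}\le(t!)^{1/(2t)}|c|\le\sqrt t\,|c|,
$$
where $|c|$ is the Euclidean norm. Let $A$ be a set of probability $p>0$ in the grid of block $l$, and take $c_\xi=\overline{\E[\chi_{\xi,l}\mid A]}$. By H\"older's inequality,
$|c|^2=\E[\sum_\xi c_\xi\chi_{\xi,l}\mid A]\le p^{-1/(2t)}\sqrt t\,|c|$. So $|c|^2\le tp^{-1/t}$. For any partition ${\cal A}_l$ of that grid into at most $S$ sets, concavity now yields
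\begin{equation}\label{level}
\sum_{\xi\in\Lambda}\bigl\|\E[\chi_{\xi,l}\mid{\cal A}_l]\bigr\|_2^2\le t\sum_{A\in{\cal A}_l}p(A)^{1-1/t}\le tS^{1/t}.
\end{equation}

Consider one term $g\circ z$ of $f$. Constants do not affect the coefficients in $\Lambda$, so we may assume $|g|\le H:=Ld^\alpha$. If block $l$ has $d_l$ coordinates, its contribution to $z$ lies in $[0,d_l]$. Round it down to one of the $S$ values $0,d_l/S,\dots,(S-1)d_l/S$, and let ${\cal A}_l$ be the resulting partition. Let $\tilde z$ be the sum of the rounded values and $G=g\circ\tilde z$. Then $|g\circ z-G|\le HS^{-\alpha}$. The function $G$ is constant on products of cells and the blocks are independent, so
$$
|\hat G(\xi)|\le H\prod_{l=1}^b\bigl\|\E[\chi_{\xi,l}\mid{\cal A}_l]\bigr\|_2.
$$
By the arithmetic-geometric mean inequality and (\ref{level}), $\sum_{\xi\in\Lambda}|\hat G(\xi)|^{2/b}\le H^{2/b}tS^{1/t}$. Since the power $2/b$ is subadditive, summing over the terms gives
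$$
\sum_{\xi\in\Lambda}|\hat f(\xi)|^{2/b}\le mH^{2/b}\bigl(tS^{1/t}+|\Lambda|S^{-2\alpha/b}\bigr).
$$
Now choose $S=\lceil|\Lambda|^{t\nu}\rceil$.
\end{proof}

Let $d\ge8$ and $t=\lfloor d/8\rfloor$, and let $p_k$ be the least prime above $2^k$. For $1\le j<p_k$, let $\xi_{k,j}\in\mathbb{Z}^d$ consist of eight copies of $(j,\ j^2\bmod p_k,\ \dots,\ j^t\bmod p_k)$ followed by zeros.

\begin{corollary}\label{explicit}
The function
$$
f^*(x)=\sum_{k=1}^\infty\frac1{k^24^k}\sum_{j=1}^{p_k-1}\cos(2\pi\xi_{k,j}\cdot x)
$$
has norm $O(\sqrt d)$ in ${\cal B}^1$, and $f^*\notin\KH_\alpha$ for $\alpha>4/\lfloor d/8\rfloor$.
\end{corollary}
\begin{proof}
The norm bound follows from $p_k\le2^{k+1}$ and $|\xi_{k,j}|\le p_k\sqrt d$. Use the eight copies as blocks, adding the remaining coordinates to the last one. If $p_k>t$, then by Newton's identities the first $t$ power sums modulo $p_k$ determine a multiset of $t$ residues. So $\Lambda=\{\xi_{k,j}\}_j$ is $t$-independent. All terms of $f^*$ have nonnegative Fourier coefficients, and hence $\hat f^*\ge1/(2k^24^k)$ on $\Lambda$. If $f^*\in\KH_\alpha$, Theorem~\ref{fourier} with $b=8$ gives $2^{k/2}k^{-1/2}=O(2^{k\nu})$ as $k\to\infty$. Thus $\nu\ge1/2$, that is, $\alpha t\le4$.
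\end{proof}

\section{The Cost of Reducing the Number of Terms}\label{s4}
We now take targets that are themselves smooth superpositions. Fix an integer $k\ge1$ and an even integer $N$. Let $\Theta$ be the Banach space of tuples $\vartheta=(h_l,\psi_{l,i})$, $1\le l\le N$, $1\le i\le d$, where $h_l\in C^k(\R)$ is bounded together with its first $k$ derivatives and $\psi_{l,i}\in C^k[0,1]$. The norm is the largest of the $C^k$ norms. Put
$$
f_\vartheta(x)=\sum_{l=1}^Nh_l\Bigl(\sum_{i=1}^d\psi_{l,i}(x_i)\Bigr).
$$

\begin{theorem}\label{terms}
Let $m\ge1$ and $\kappa=8md^3/N$. For all $\vartheta$ outside a meager subset of $\Theta$, the function $f_\vartheta$ belongs to no class $\KH_\alpha(m,L)$ with $\alpha>(k^2+\kappa)/d$.
\end{theorem}

For $k=1$ the bound tends to $1/d$ as $N/m\to\infty$, which is best possible by Theorem~\ref{bench}. The conclusion holds on a dense set, so the $\psi_{l,i}$ may be taken strictly increasing with values in $[0,1]$, and all Lipschitz constants below $1$. Then spline interpolation, as in \cite{LS21}, approximates $f_\vartheta$ at the rate $O(1/n)$ with $N$ terms. Theorem~\ref{kst} rewrites $f_\vartheta$ with $2d+1$ terms. If $N$ is a large multiple of $d^4$, every such rewriting is about as rough as for an arbitrary Lipschitz function.

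For the proof we estimate the distance from a sum of random product functions to a subspace. Related estimates for one product appear in \cite{BCMV,V20}. We need a failure probability that is a power of the distance, with exponent proportional to $RN$. In the three lemmas below, $|\cdot|$ and $\dist$ refer to the usual Euclidean norm, so that $|v|=R^{d/2}\|v\|_P$ on $\R^M=(\R^R)^{\otimes d}$.

\begin{lemma}\label{volume}
Let $u$ be uniformly distributed on $[1,2]^D$. Let $T$ be a linear map from $\R^D$ to a Euclidean space that multiplies volume on some $t$-dimensional subspace by at least $\sigma^t$. Then $\Pr(|Tu|\le\delta\sigma\sqrt t)\le2^{D/2}(5\delta)^t$.
\end{lemma}
\begin{proof}
After projecting onto the image of that subspace, we may regard $T$ as a $t\times D$ matrix with $\det(TT^\top)\ge\sigma^{2t}$. By the Cauchy-Binet formula, some $t\times t$ minor has absolute value at least $2^{-D/2}\sigma^t$. Conditioning on the other coordinates of $u$ shows that $Tu$ has density at most $2^{D/2}\sigma^{-t}$. A ball of radius $\delta\sigma\sqrt t$ in $\R^t$ has volume at most $(5\delta\sigma)^t$.
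\end{proof}

\begin{lemma}\label{factor}
Let $R$ be even, $\epsilon>0$, $H$ a Euclidean space and $V$ a subspace of $\R^R\otimes H$. Let $u$ be uniform on $[1,2]^R$. Except with probability $2(40\epsilon)^{R/2}$, there is a subspace $V_u\subset H$ such that
$$
\dim V_u\le\frac8R\dim V,\qquad\dist(u\otimes w,V)\ge\epsilon\sqrt R\,\dist(w,V_u)\quad\hbox{for all }w\in H.
$$
\end{lemma}
\begin{proof}
Let $V_u$ be the sum of the eigenspaces of the quadratic form $w\mapsto\dist(u\otimes w,V)^2$ with eigenvalues below $\epsilon^2R$. Then the second property always holds. Let $j$ be the least integer above $8\dim V/R$, and let $\Omega$ be the event $\dim V_u\ge j$. Assume $\Pr(\Omega)>0$ and write $\E_\Omega$ for the conditional expectation.

On $\Omega$, let $A_u$ be $j/\dim V_u$ times the projection onto $V_u$, so that $0\le A_u\le I$ and $\tr A_u=j$. Put
$$
\Sigma=\E_\Omega\,uu^\top,\quad\lambda=8\epsilon^2,\quad W=(\Sigma+\lambda I)^{-1/2},\quad T=\E_\Omega\bigl[(Wu)(Wu)^\top\otimes A_u\bigr].
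$$
Then $0\le T\le W\Sigma W\otimes I\le I$ and $\tr T=j\tr(W\Sigma W)$. Let $V'=(W\otimes I)V$. Each unit vector $w\in V_u$ has $\dist(Wu\otimes w,V')^2\le\epsilon^2R/\lambda=R/8$. Splitting the trace of $T$ over $V'$ and its orthogonal complement, we obtain
$$
j\tr(W\Sigma W)\le\dim V+jR/8\le jR/4.
$$
Each eigenvalue of $\Sigma$ that is at least $\lambda$ contributes at least $1/2$ to $\tr(W\Sigma W)$. So $\Sigma$ has at least $R/2$ eigenvalues below $\lambda$. Let $\Pi$ project onto the span of $R/2$ corresponding orthonormal eigenvectors. Then $\E_\Omega|\Pi u|^2\le\lambda R/2$, and hence $|\Pi u|\le4\epsilon\sqrt{R/2}$ on at least half of $\Omega$. Lemma~\ref{volume} gives $\Pr(\Omega)/2\le2^{R/2}(20\epsilon)^{R/2}$.
\end{proof}

\begin{lemma}\label{products}
Let $N$ and $R\ge2\log_2(8d)$ be even, and let $V\subset\R^M$ be a subspace with $\dim V+NR\le(R/8)^d$. Let the vectors $u_{l,i}$ be independent and uniform on $[1,2]^R$, and put $X=\sum_{l=1}^Nu_{l,1}\otimes\cdots\otimes u_{l,d}$. Then for every $\epsilon>0$,
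$$
\Pr\bigl(\dist_P(X,V)\le\epsilon^d\sqrt N/2\bigr)\le(100\epsilon)^{RN/4}.
$$
\end{lemma}
\begin{proof}
Put $t=RN/4$, $\sigma=(\epsilon\sqrt R)^{d-1}$, $y_l=u_{l,1}\otimes\cdots\otimes u_{l,d-1}$ and $V_l=V+\sum_{j<l}y_j\otimes\R^R$. Given $y_1,\dots,y_{l-1}$, apply Lemma~\ref{factor} $d-1$ times, starting from $V_l$. Except with probability $2d(40\epsilon)^{R/2}$, this produces a subspace of $\R^R$ of dimension at most $R/8$. Its orthogonal complement contains a subspace $U_l$ of dimension $R/2$, and
\begin{equation}\label{good}
\dist(y_l\otimes w,V_l)\ge\sigma|w|\quad\hbox{for all }w\in U_l.
\end{equation}
Call $l$ good in this case. The probability that at least $N/2$ indices are not good is at most
$$
2^N\bigl(2d(40\epsilon)^{R/2}\bigr)^{N/2}=(8d)^{N/2}(40\epsilon)^t\le(80\epsilon)^t.
$$

Now fix $y_1,\dots,y_N$ and $N/2$ good indices. Let $T:\R^{RN}\to V^\perp$ send $(w_1,\dots,w_N)$ to the projection of $\sum_ly_l\otimes w_l$. Take orthonormal bases of the $N/2$ spaces $U_l$, each placed in its own block of $\R^{RN}$, and list the $t$ vectors in order of increasing $l$. By (\ref{good}), the image of each vector is at distance at least $\sigma$ from the span of the earlier images. So $T$ multiplies volume on their span by at least $\sigma^t$. We apply Lemma~\ref{volume} to $(u_{1,d},\dots,u_{N,d})$, with $D=4t$ and $\delta=\epsilon$. It shows that $\dist(X,V)\le\epsilon\sigma\sqrt t=R^{d/2}\epsilon^d\sqrt N/2$ has probability at most $(20\epsilon)^t$. Adding the two probabilities proves the lemma.
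\end{proof}

\begin{proof}[Proof of Theorem~\ref{terms}]
Fix $L$ and $\alpha>(k^2+\kappa)/d$. It suffices to show that the set of $\vartheta$ with $f_\vartheta\in\KH_\alpha(m,L)$ is nowhere dense. Suppose that its closure contains the closed ball of radius $\rho$ about $(h^0_l,\psi^0_{l,i})$. The map $\vartheta\mapsto f_\vartheta$ is continuous into $C([0,1]^d)$, so each $f_\vartheta$ from this ball is a uniform limit of functions in $\KH_\alpha(m,L)$. In this proof $R$ is a large even integer, and constants may depend on everything except $R$.

Take ${\cal L}$ from Lemma~\ref{lists}(a) for $2m$ terms and $S=\lfloor(R/8)^d/(4md)\rfloor$. For large $R$ its members satisfy the hypothesis of Lemma~\ref{products}, and $|{\cal L}|<R^{2md^2R}$. With $\epsilon=R^{-\kappa/d}/100$ we have $(100\epsilon)^{RN/4}=R^{-2md^2R}$. Hence there are vectors $u_{l,i}\in[1,2]^R$ such that
\begin{equation}\label{far}
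\dist_P(X,V)\ge cR^{-\kappa}\quad\hbox{for all }V\in{\cal L}.
\end{equation}

Next we realize a multiple of $X$ as a difference of two functions from the ball. Let $H$ be a smooth function of period $d+1$ with $H(t)=e^t$ on $[0,d]$, and let $\gamma=C_1R^k$. By changing $\psi^0_{l,i}(j/R)$ by at most $(d+1)/\gamma$, we can arrange that
$$
\gamma\psi_{l,i}(j/R)\equiv\log u_{l,i}(j)\pmod{d+1},\qquad 0\le j<R.
$$
We make these changes with disjoint smooth bumps of width $1/R$. Then $\|\psi_{l,i}-\psi^0_{l,i}\|_{C^k}\le\rho$ if $C_1$ is large. Let $h_l(t)=h_l^0(t)+\beta H(\gamma t)$, where $\beta=c_1R^{-k^2}$ and $c_1$ is so small that $\|h_l-h_l^0\|_{C^k}\le\rho$. Both $\vartheta=(h_l,\psi_{l,i})$ and $\vartheta'=(h_l^0,\psi_{l,i})$ lie in the ball, and on the grid $P_0$,
$$
f_\vartheta-f_{\vartheta'}=\beta\sum_{l=1}^NH\Bigl(\sum_{i=1}^d\log u_{l,i}\Bigr)=\beta X.
$$
This difference is a uniform limit of functions in $\KH_\alpha(2m,L)$. Lemma~\ref{lists}(a) and (\ref{far}) give
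$$
cR^{-k^2-\kappa}\le2mL(d/S)^\alpha\le CR^{-\alpha d},
$$
which is false for large $R$.
\end{proof}

\section{The Sharp Rate of Approximation by K-networks}\label{s5}
Call $h(\sum_i\psi_i(x_i))$ an \emph{atom} if $\psi_i:[0,1]\to[0,1]$ and $h:[0,d]\to[-1,1]$ are $1$-Lipschitz. Let ${\cal V}$ be the closed convex hull of the atoms in $L^2$. This is the class of infinitely wide KL networks with bounded total weight. It contains $\Gamma^1$, because each $\cos(\omega\cdot x+\theta)/(1+|\omega|)$ is an atom.

\begin{theorem}\label{rate}
For $n\ge2$ and $m\le\sqrt n$,
$$
\frac{c}{\sqrt{m\log n}}\,(mn)^{-1/d}\le E_{m,n}({\cal V})\le\frac{C}{\sqrt m}\,(mn)^{-1/d}.
$$
\end{theorem}
\begin{proof}
By monotonicity and $E_{m,n}({\cal V})\le1$, we may assume that $n$ is large.

For the lower bound, let $R$ be the least even integer with $(R/8)^d\ge2mnr$. Put $\epsilon=1/300$, and take ${\cal L}$ from Lemma~\ref{lists}(c) with $\eta=(\epsilon/2)^d/(4M)$. Let $N$ be the least even integer above $(4/R)\log|{\cal L}|$, so that $N\le Cm\log n$. Since $R\le Cn^{3/4}$, we have $NR\le mnr$. Lemma~\ref{products} and a union bound give an $X$ with $\dist_P(X,V)\ge\epsilon^d\sqrt N/2$ for all $V\in{\cal L}$. Also $\eta\|X\|_P\le\eta2^dN\le\epsilon^d/4$.

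Let $\psi_{l,i}$ equal $(2R)^{-1}\log u_{l,i}(j)$ on $[j/R,(j+\frac12)/R]$, be linear between these intervals, and be constant after the last one. Let $h(t)=\beta\min\{e^{2Rt},2^d\}$ with $\beta=2^{-d}/(2R)$. These functions are $1$-Lipschitz, so $f=N^{-1}\sum_lh(\sum_i\psi_{l,i}(x_i))$ belongs to ${\cal V}$. For every shift $a\in[0,1/(2R)]^d$ we have $f=\beta X/N$ on $P_a$. On these grids, Lemma~\ref{lists}(c) gives $\|f-F\|_P\ge\beta\epsilon^d/(4\sqrt N)$ for all $F\in{\cal N}_{m,n}$. They make up a fraction $2^{-d}$ of the shifts. Hence $\|f-F\|_2\ge c/(R\sqrt N)$, as required.

The upper bound is Maurey's sampling argument, applied to a small remainder in the manner of Makovoz \cite{M96}. Let $m'=\max\{1,\lfloor m/2\rfloor\}$ and $K=\lfloor(m'(n-2))^{1/d}\rfloor$. Divide the cube into $K^d$ equal cells, numbered by the additive function $\sum_iK^{i-1}\min\{\lfloor Kx_i\rfloor,K-1\}$. Every function that is constant on the cells belongs to ${\cal N}_{m',n}$, since one term can take prescribed values on $n-2$ consecutive cells and vanish on the others. Let $\Pi$ denote averaging over the cells. Each atom $G$ satisfies $\|G-\Pi G\|_\infty\le d/K$. This settles the case $m=1$.

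For $m\ge2$ it suffices to treat a finite convex combination $f=\E G$ of atoms. By independent sampling, there are atoms $G_1,\dots,G_{m'}$ with
$$
\Bigl\|f-\Pi f-\frac1{m'}\sum_j(G_j-\Pi G_j)\Bigr\|_2\le\frac d{K\sqrt{m'}}.
$$
The piecewise constant part of this approximant uses $m'$ terms. By (\ref{jackson}), each $G_j$ is within $d/n$ of ${\cal N}_{1,n}$. So $E_{m,n}({\cal V})\le d/(K\sqrt{m'})+d/n$. Finally, $K\ge c(mn)^{1/d}$ and $\sqrt m\,(mn)^{1/d}\le m\sqrt n\le n$.
\end{proof}

We close with three remarks.

\begin{remark}
Barron's number of neurons is a threshold for K-networks. By Theorem~\ref{barron} with a step activation, accuracy $\epsilon$ on $\Gamma^1$ is reached with $m=O(d\epsilon^{-2})$ and $n=2$. Suppose instead that $m\le\epsilon^{-\mu}$ with $0\le\mu<2$, and that $d>9\mu/(2-\mu)$. For small $\epsilon$, (\ref{lower}) and monotonicity exclude $n\le m^2$, and then (\ref{lower}) forces $mn\ge\epsilon^{-(2-\mu)d/3+o(1)}$. Thus any power saved in the width brings the curse back.
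\end{remark}

\begin{remark}
The approximation theorems of \cite{LS21} are unaffected, since they assume a moderate outer function. Our results show that this assumption does not follow from good approximability. They do not decide whether the particular test functions of \cite{LS21} are KL.
\end{remark}

\begin{remark}
Several questions remain. For the Barron space, Theorems~\ref{bench} and \ref{main} place the critical outer exponent between $1/d$ and $3/(2d)$. We expect $1/d$, as in Theorems~\ref{terms} and \ref{rate}, but we have not proved it. For outer splines with free knots, our bound involves the total variation and not only the number of knots. Finally, the proofs use the two-layer form (\ref{sup}) and do not cover deeper networks.
\end{remark}

\end{document}
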